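# The full spectrum of kernel matrices on the sphere: a universal profile for eigenvalues and eigenspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all $n$ eigenvalues of a kernel matrix built from $n$ uniform points on the sphere $\mathbb S^d$, $d\ge2$. The kernel is rotation invariant and satisfies an effective rank condition. We show that the ratio of the $j$-th empirical to the $j$-th population eigenvalue equals $f_d(j/n)+o(1)$, uniformly in $1\le j\le n$. The function $f_d$ is continuous, positive on $[0,1)$, and independent of the kernel. Under a gap condition, it also gives the squared cosine of every principal angle between an empirical eigenspace and its population counterpart. It differs from the profile $1-j/n$ of Gaussian features. The results apply to the heat kernel, including small times, and to the Gaussian kernel.

## 1 Introduction

The small eigenvalues of a kernel matrix matter in interpolation, in Gaussian process regression and in the analysis of iterative solvers. For smooth kernels they range over many orders of magnitude, so only relative comparisons with the eigenvalues of the integral operator are informative.

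Spectral approximation by kernel matrices was studied by Koltchinskii and Giné [KG00]. Relative bounds and expansions have been developed in [Br06, AV18, JW23, BS24, BP26]. The closest work is that of Stankewitz and Wahl [SW26], who use a local Weyl law to handle large multiplicities and unbounded eigenfunctions. For the heat kernel on the sphere at a fixed time, they control eigenvalues and eigenspaces up to indices of order $n/\log n$. For larger indices, approximation theory gives upper bounds [Be18]. Limit theorems for the empirical spectral distribution, such as [Bo08], do not resolve eigenvalues of different orders of magnitude.

This leaves out all but a vanishing fraction of the spectrum. Do the remaining empirical eigenvalues still form clusters with the multiplicities of the spherical harmonics? If so, where are the clusters, and what do their eigenvectors retain of the eigenfunctions? These questions are not perturbative. When the number of harmonics is proportional to $n$, holes in the sample make their Gram matrix ill conditioned.

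We show that the clusters survive up to the index $(1-\varepsilon)n$, for every $\varepsilon>0$. The whole cluster at index $j$ is multiplied by one deterministic factor $f_d(j/n)$. If the cluster is separated from its neighbours, its eigenspace is turned through the angle $\arccos\sqrt{f_d(j/n)}$ in every direction. To our knowledge, neither limit was known for indices proportional to $n$.

The proof reduces the problem to a Schur complement of the Gram matrix. For fixed $n$, such reductions are known from the flat limit of kernel matrices [BU21] and from Wishart matrices with widely dispersed population eigenvalues [TS05]. Our moment formula is a version, at the boundary of the frequency ball, of the formulas for random Vandermonde matrices [RD09, TW14]. The main work is to pass from moments to the inverse of an ill-conditioned matrix, in operator norm. For this we combine concentration on thin spectral windows with a local resampling argument. The latter is similar in spirit to annealed estimates in stochastic homogenization [DO20].

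Section 2 describes the setting and states the main result, and Section 3 gives two examples. Section 4 proves auxiliary sampling inequalities and an inverse moment bound. Section 5 identifies the limit of the Schur complement. Section 6 contains the remaining proofs.

## 2 Spectral limits for kernel matrices

### 2.1 Problem setup

Fix $d\ge2$. Let $dx$ be the uniform probability measure on the unit sphere $\mathbb S^d$, and let $X_1,X_2,\dots$ be independent with this law. Write $\mathcal H_r$ for the spherical harmonics of degree $r\ge0$, and set
$$m_r=\dim\mathcal H_r,\qquad \mathcal P_r=\bigoplus_{s\le r}\mathcal H_s,\qquad N_r=\dim\mathcal P_r\sim 2r^d/d!.$$
Let $I_r=\{N_{r-1}+1,\dots,N_r\}$, where $N_{-1}=0$, and let $(\phi_j)_{j\in I_r}$ be an orthonormal basis of $\mathcal H_r$. The local Weyl law holds with equality:
$$\sum_{j\in I_r}\phi_j(x)^2=m_r\qquad\text{for all }x\in\mathbb S^d.\tag{2.1}$$

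We consider kernels
$$k(x,y)=\sum_{r\ge0}\mu_r\sum_{j\in I_r}\phi_j(x)\phi_j(y),\qquad \mu_0\ge\mu_1\ge\dots>0,$$
which may depend on $n$. The population eigenvalues are $\lambda_j=\mu_r$ for $j\in I_r$. The gaps are $g_r=\min(\mu_{r-1}-\mu_r,\mu_r-\mu_{r+1})$, where $\mu_{-1}=\infty$.

**Assumption 1 (Effective rank).** There is $a\in(0,1)$ such that, for all large $n$,
$$\sum_{l\ge j}\lambda_l\le n^{1-a}\lambda_j\qquad\text{for all }1\le j\le2n.$$

The kernel matrix $K=(n^{-1}k(X_i,X_l))_{i,l\le n}$ has eigenvalues $\widehat\lambda_1\ge\dots\ge\widehat\lambda_n$ and orthonormal eigenvectors $\widehat v_1,\dots,\widehat v_n$. We compare the $n\times m_r$ matrices
$$\widehat V_r=(\widehat v_j)_{j\in I_r},\qquad \Phi_r=n^{-1/2}(\phi_j(X_i))_{i\le n,\,j\in I_r}.$$

We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_\infty$ for the supremum norm. An event holds *with overwhelming probability* if, for every $\gamma$, it fails with probability at most $n^{-\gamma}$ for large $n$. A random number or operator is $o_*(1)$ if, for every $\eta>0$, its absolute value or operator norm is at most $\eta$ with overwhelming probability. Such a statement is *uniform* in a parameter if the threshold on $n$ does not depend on that parameter. Uniform statements survive union bounds over polynomially many values.

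### 2.2 The limit profile

Let $\mathfrak P_k$ be the set of partitions of $\{1,\dots,k\}$ without singletons. Given $\mathfrak p\in\mathfrak P_k$, call an index *free* if it is not the largest element of its block. Vectors $\xi_0,\dots,\xi_k\in\mathbb R^d$ satisfying
$$\sum_{i\in J}(\xi_i-\xi_{i-1})=0\qquad\text{for every block }J\in\mathfrak p\tag{2.2}$$
are determined by $\xi_0$ and the $k-|\mathfrak p|$ vectors with free indices, and they satisfy $\xi_k=\xi_0$.

Take a unit vector $\xi_0$, and choose the free vectors independently and uniformly in the unit ball. Let $c(\mathfrak p)$ be the probability that $|\xi_i|\le1$ for all $i$. Put $M_0=1$ and
$$M_k(\alpha)=\sum_{\mathfrak p\in\mathfrak P_k}c(\mathfrak p)\,\alpha^{k-|\mathfrak p|}.$$

**Definition 2.1 (Profile).** For $0\le\alpha<1$, let $\nu_\alpha$ be the probability measure with $\int(x-1)^k\,d\nu_\alpha=M_k(\alpha)$ for all $k$. Set
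$$f_d(\alpha)=\Big(\int x^{-1}\,d\nu_\alpha(x)\Big)^{-1},\qquad f_d(1)=0.$$

**Proposition 2.2 (Properties of the profile).**

(i) *The measure $\nu_\alpha$ exists, is unique, and is carried by $(0,\infty)$. The integral $\int x^{-2}d\nu_\alpha$ is locally bounded in $\alpha\in[0,1)$. The function $f_d$ is continuous on $[0,1)$, with values in $(0,1]$.*

(ii) *The function $f_d$ is non-increasing, and $f_d(\alpha)\le\alpha/\log\frac1{1-\alpha}$ for $0<\alpha<1$. In particular, it is continuous on $[0,1]$ and smaller than one on $(0,1]$.*

(iii) *As $\alpha\to0$,*
$$f_d(\alpha)=1-\alpha-c_d\alpha^2+O(\alpha^3),\qquad c_d=\mathbb P(|U+U'+e|\le1)>0.$$
*Here $e$ is a unit vector, and $U,U'$ are independent and uniform in the unit ball of $\mathbb R^d$.*

Integration in polar coordinates gives $c_2=3/4-4/\pi^2$ and $c_3=17/70$.

### 2.3 Main result

**Theorem 2.3 (Limits for eigenvalues and eigenspaces).** *Let $d\ge2$ and suppose that Assumption 1 holds.*

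(i) *We have*
$$\max_{1\le j\le n}\Big|\frac{\widehat\lambda_j}{\lambda_j}-f_d\Big(\frac jn\Big)\Big|=o_*(1).$$

(ii) *Let $\varepsilon>0$. Uniformly over all $r$ with $N_r\le(1-\varepsilon)n$ and $g_r\ge\varepsilon\mu_r$, the principal angles $\theta_1,\dots,\theta_{m_r}$ between the ranges of $\widehat V_r$ and $\Phi_r$ satisfy*
$$\max_{l\le m_r}\big|\cos^2\theta_l-f_d(N_r/n)\big|=o_*(1).$$
*Moreover,*
$$\inf_{O\in O(m_r)}\frac1{m_r}\|\widehat V_rO-\Phi_r\|_{\rm HS}^2=2-2\sqrt{f_d(N_r/n)}+o_*(1).$$

The last quantity is the square of the eigenvector loss bounded in [SW26]. Section 3.2 of that paper also discusses the uniform relative control needed for numerical Gaussian process regression. In the present setting, Theorem 2.3 and Proposition 2.2 show that
$$\max_{j\le m}|\widehat\lambda_j/\lambda_j-1|\to0\ \text{ in probability}\quad\Longleftrightarrow\quad m=o(n).$$

Theorem 2.3 gives no rate, so it does not replace the quantitative bounds of [SW26] at small indices. For the last $o(n)$ eigenvalues it only says that the ratio tends to zero. The circle is not covered, because the tail bound (4.4) below is only polynomial when $d=1$.

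The proof has a deterministic and a probabilistic step. A *window* is a set of degrees $W=\{r_-,\dots,r_+\}$. Let $P$ be the orthogonal projection onto $\bigoplus_{s\in W}\mathcal H_s$, and put
$$\Phi_<=(\Phi_s)_{s<r_-},\qquad\Phi_W=(\Phi_s)_{s\in W},\qquad\Phi=(\Phi_<,\Phi_W).$$
Let $Q$ project $\mathbb R^n$ onto the orthogonal complement of the range of $\Phi_<$. Define
$$G=\Phi^\top\Phi,\qquad S=\Phi_W^\top Q\Phi_W.$$
We regard $G$ as an operator on $\mathcal P_{r_+}$ and $S$ as an operator on the range of $P$. Then
$$\langle Y,SY\rangle=\min_{q\in\mathcal P_{r_--1}}\frac1n\sum_{i=1}^n(Y-q)(X_i)^2,\tag{2.3}$$
and $S^{-1}=PG^{-1}P$ whenever $G$ is invertible.

**Proposition 2.4 (Deterministic reduction).** *Let $r\in W$ and $0<\eta\le f/2$. Suppose that $G\succeq n^{-1}I$, that $\|S-fI\|_{\rm op}\le\eta$, and that*
$$\sum_{s>r_+}m_s\mu_s\le n^{-2}\mu_r,\qquad\mu_r\le n^{-2}\mu_{r_--1}.\tag{2.4}$$
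*Let $\psi(x)=x/(1+x)$ and $U=Q\Phi_WS^{-1/2}$. Let $\Lambda$ be the diagonal matrix with entries $\lambda_j/\mu_r$, $N_{r_--1}<j\le N_{r_+}$. Then $U^\top U=I$ and, with an absolute constant $C$,*
$$\big\|\psi(K/\mu_r)-(I-Q)-U\psi(f\Lambda)U^\top\big\|_{\rm op}\le C(\eta/f+1/n).$$

**Proposition 2.5 (Limit of the Schur complement).** *Let $\varepsilon,b\in(0,1)$. Uniformly over windows with $N_{r_+}\le(1-\varepsilon)n$ and $\operatorname{rank}P\le n^{1-b}$, we have $G\succeq n^{-1}I$ with overwhelming probability, and*
$$S=f_d(N_{r_+}/n)\,I+o_*(1).$$

The kernel does not appear in Proposition 2.5, which explains the universality. If the $\phi_j(X_i)$ were independent standard Gaussian variables, $nS$ would be a Wishart matrix with $n-N_{r_--1}$ degrees of freedom, and the profile would be $1-\alpha$. By Proposition 2.2(iii), this prediction fails in every fixed dimension $d\ge2$.

## 3 Two examples

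### 3.1 Example 1: The heat kernel

For the heat kernel at time $t=t_n$, we have $\mu_r=e^{-tr(r+d-1)}$. The normalization of the sphere in [SW26] changes $t$ by a constant factor.

**Corollary 3.1 (Heat kernel).** *Suppose that $nt^{d/2}\ge n^\delta$ for some $\delta\in(0,1)$. Then Theorem 2.3(i) holds. Part (ii) holds for all $r$ with $tr\ge1$ and $N_r\le(1-\varepsilon)n$.*

*Proof.* If $j\in I_r$ and $j\le2n$, then $r\le Cn^{1/d}$ and
$$\sum_{l\ge j}\frac{\lambda_l}{\lambda_j}\le\sum_{l\ge0}m_{r+l}e^{-tl^2}\le C\big((r+1)^{d-1}(1+t^{-1/2})+t^{-d/2}\big)\le Cn^{1-\delta/d}.$$
If $tr\ge1$, then $g_r\ge\mu_r/2$. ∎

The same profile therefore governs fixed times and small times, down to $t=n^{-2/d+\delta'}$ for any $\delta'>0$.

### 3.2 Example 2: The Gaussian kernel

**Corollary 3.2 (Gaussian kernel).** *Let $k(x,y)=\exp(-|x-y|^2/(2h^2))$ with fixed $h>0$. Then Theorem 2.3(i) holds, and part (ii) holds for all $r$ with $N_r\le(1-\varepsilon)n$.*

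*Proof.* Up to a common factor, $\mu_r$ is the modified Bessel function of order $r+(d-1)/2$ at $h^{-2}$. These numbers are strictly decreasing, and $\mu_{r+1}/\mu_r\to0$; see [MNY06]. Hence $g_r\ge c\mu_r$ and $\sum_{s\ge r}m_s\mu_s\le Cm_r\mu_r$. Assumption 1 follows for every $a<1/d$. ∎

## 4 Sampling inequalities and inverse moments

Until the last step of Section 5, we replace the sample by a Poisson process $\mathcal X$ with intensity $n\,dx$. We write $\omega=n^{-1}\sum_{X\in\mathcal X}\delta_X$.

Let $\rho$ be the largest integer with $N_\rho\le n$. Let $\mathsf d$ be $\rho$ times the geodesic distance, and let $B(x,R)$ be the closed ball for $\mathsf d$. Its measure satisfies $n|B(x,R)|\le CR^d$. If $v_d$ is the volume of the unit ball in $\mathbb R^d$, then
$$\frac n{\rho^d\operatorname{area}(\mathbb S^d)}\to\frac{v_d}{(2\pi)^d}.\tag{4.1}$$
We fix $\varepsilon\in(0,1/4)$ and take $n$ large. Constants may depend on $d$ and $\varepsilon$.

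### 4.1 Local sampling inequalities

Sampling inequalities with logarithmic oversampling are classical [BG04]. We need weaker inequalities, in a local form, at every fixed oversampling ratio above one.

Let $\mathcal T_L$ be the space of real trigonometric polynomials on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with frequencies in the ball of radius $L$. Its dimension is $M\sim v_dL^d$.

**Lemma 4.1 (Subexponential sampling on the torus).** *Let $\kappa>0$, and let $U_1,U_2,\dots$ be at least $(1+\varepsilon)M$ independent uniform points. There is $c>0$ such that, for large $L$, with probability at least $1-e^{-cL^d}$,*
$$\|q\|_\infty\le e^{\kappa L}\max_i|q(U_i)|\qquad\text{for all }q\in\mathcal T_L.$$

*Proof. Step 1: An averaging inequality.* Let $q$ be a trigonometric polynomial of degree at most $L$ in each of $l$ variables. Let $Z$ have independent Cauchy coordinates of scale $\theta$. Then
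$$\mathbb E\log|q(y+Z)|\ge\log|q(y)|-lL\theta.\tag{4.2}$$
For $l=1$, the function $|q(y)|$ is a constant times a product of at most $2L$ factors $|1-ae^{iy}|$ with $|a|\le1$. For $|z|\le1$ we have
$$\mathbb E\log|1-ze^{iZ}|=\log|1-e^{-\theta}z|\ge\log|1-z|-\theta/2,$$
because $|1-uz|^2-u|1-z|^2=(1-u)(1-u|z|^2)\ge0$ for $u\in[0,1]$. The general case follows by treating one variable at a time.

*Step 2: The first $M$ points leave few small singular values.* Let $V(x)=(e_l(x_i))_{i,l\le M}$, where $(e_l)$ is an orthonormal basis of $\mathcal T_L$. Since $\sum_le_l^2=M$, we have $\|V\|_{\rm op}\le M$. Let $\mathcal N(x)$ count the singular values of $V(x)$ below $e^{-\kappa L/3}$. By interlacing, replacing one point changes $\mathcal N$ by at most one.

The determinantal process with density $|\det V|^2/M!$ has constant intensity, and its linear statistics satisfy $\operatorname{Var}\sum_i\varphi(y_i)\le M\|\varphi\|^2$; see [HKPV06]. It gives probability at most $1/M!$ to the event $|\det V|<1$. We can therefore choose deterministic configurations $y$ with $|\det V(y)|\ge1$ that become equidistributed as $L\to\infty$. Applying (4.2) to $\det V$ gives
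$$-dML\theta\le M\log M-\frac{\kappa L}3\,\mathbb E\mathcal N(y+Z).$$
Thus $\mathbb E\mathcal N(y+Z)\le(3d\theta/\kappa+o(1))M$.

Fix $\theta,\eta>0$. Cut $\mathbb T^d$ into congruent cubes so small that every translate of the wrapped Cauchy density varies by a factor at most $1+\eta$ on each cube. Given the cubes into which they fall, the points $y_i+Z_i$ are independent, and each is within total variation distance $\eta$ of the uniform law on its cube. The number of points in a cube $D$ has mean $M|D|+o(M)$ and variance at most $M$. The same holds for $U=(U_1,\dots,U_M)$.

Matching points cube by cube couples $y+Z$ and $U$ so that, up to order, they differ in at most $(\eta+o(1))M$ points on average. Since $\theta$ and $\eta$ are arbitrary, $\mathbb E\mathcal N(U)=o(M)$. For every $\eta>0$ and large $L$, the bounded differences inequality now gives
$$\mathbb P(\mathcal N(U)>\eta M)\le e^{-\eta^2M/2}.$$

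*Step 3: The remaining points.* Condition on $U$, and assume $\mathcal N(U)\le\eta M$. Let $\mathcal U\subset\mathcal T_L$ be the span of the right singular vectors counted by $\mathcal N(U)$.

For $q\ne0$, apply (4.2) at a maximum point of $|q|$, with $\theta=\kappa/(6d)$. By Markov's inequality, the set
$$D_q=\{|q|>e^{-\kappa L/3}\|q\|_\infty\}$$
has probability at least $1/2$ under a translated wrapped Cauchy law. Hence $|D_q|\ge\beta$ for some $\beta=\beta(d,\kappa)>0$.

Put $m=\lceil\varepsilon M\rceil$. The class $\{\{q>1\}:q\in\mathcal U\}$ has VC dimension at most $\eta M$. By Sauer's lemma, the sets $D_q$, $q\in\mathcal U$, have at most $H=(2em/(\eta M))^{2\eta M}$ traces on any $2m$ points. By the $\varepsilon$-net theorem [BEHW89], the probability that $m$ further independent points miss one of these sets is at most $2H\,2^{-\beta m/2}$. For small $\eta$ this is at most $e^{-cM}$.

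Suppose that no such set is missed. Let $q\in\mathcal T_L$ satisfy $\max_i|q(U_i)|\le1$, and write $q=q_1+q_2$ with $q_1\in\mathcal U$ and $q_2\perp\mathcal U$. Then
$$\|q_2\|_\infty\le\sqrt M\|q_2\|\le Me^{\kappa L/3},\qquad\|q_1\|_\infty\le e^{\kappa L/3}(1+\|q_2\|_\infty).$$
Hence $\|q\|_\infty\le3Me^{2\kappa L/3}\le e^{\kappa L}$ for large $L$. ∎

Call $z\in\mathbb S^d$ *$L$-good* if
$$|p(z)|\le e^L\max_{X\in\mathcal X\cap B(z,\pi\sqrt dL)}|p(X)|+\tfrac14\|p\|_\infty\qquad\text{for all }p\in\mathcal P_{(1-\varepsilon)\rho},\tag{4.3}$$
where an empty maximum is zero.

**Lemma 4.2 (Transfer to the sphere).** *There are $c,L_0>0$ such that, for $L_0\le L\le\sqrt\rho$, every given point is $L$-good with probability at least $1-e^{-cL^d}$.*

*Proof.* Let $\|p\|_\infty=1$. The coordinates of the exponential map
$$\exp_z(v)=z\cos|v|+v\,\frac{\sin|v|}{|v|}$$
extend to entire functions bounded by $C(1+|v|)e^{|\operatorname{Im}v|}$. By the Paley–Wiener–Schwartz theorem, $F(u)=p(\exp_z(Lu/\rho))$ has Fourier support in the ball of radius $(1-\varepsilon)L$. Also $|F|\le1$ on $\mathbb R^d$.

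Put $\kappa=\varepsilon/(2\sqrt d)$, $l=\lfloor\kappa L\rfloor$ and $\varphi(u)=\prod_i(\sin u_i/u_i)^l$. The $2\pi$-periodization $q$ of $F\varphi$ belongs to $\mathcal T_{L'}$, where $L'=(1-\varepsilon/2)L$. On $[-\pi,\pi]^d$ we have $|q-F\varphi|\le C\pi^{-l}$.

By (4.1), the preimage of $\mathcal X$ in this cube is a Poisson process with intensity $(1+o(1))v_dL^d/(2\pi)^d$. With probability at least $1-e^{-cL^d}$, a homogeneous thinning of it has at least $(1+\varepsilon/2)\dim\mathcal T_{L'}$ points. Outside a further event of probability $e^{-cL^d}$, Lemma 4.1 then gives, for all $p$ simultaneously,
$$|p(z)|\le\|q\|_\infty+C\pi^{-l}\le e^{l+1}\max_{X\in\mathcal X\cap B(z,\pi\sqrt dL)}|p(X)|+C(e/\pi)^l.$$
This implies (4.3) for large $L$. ∎

Let $\mathcal Z$ be a maximal $1/2$-separated set for $\mathsf d$. A *scale* is a power of two between $R_0$ and $R_1$. Here $R_1$ is the first power of two exceeding $\pi\rho$. The constant $R_0$ is a power of two so large that $\log R\ge L_0$ and $\pi\sqrt d\log R\le R/8$ for all $R\ge R_0$.

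Let $\mathcal B(x,R)$ be the event that some $z\in\mathcal Z\cap B(x,R)$ is not $(\log R)$-good. This event is decreasing in $\mathcal X$ and is determined by $\mathcal X\cap B(x,2R)$. By Lemma 4.2,
$$\mathbb P(\mathcal B(x,R))\le\beta(R):=CR^de^{-c(\log R)^d}.\tag{4.4}$$
Since $d\ge2$, the function $\beta$ decays faster than every power of $R$.

**Lemma 4.3 (Local sampling inequality).** *Let $R$ be a scale, and suppose that $\mathcal B(x,R')$ occurs for no scale $R'\ge R$. Then, for all $y\in B(x,R)$ and $p\in\mathcal P_{(1-2\varepsilon)\rho}$,*
$$p(y)^2\le CR^2\sum_{X\in\mathcal X}(1+\mathsf d(y,X))^{-d-1}p(X)^2.$$
*The constant does not depend on $R_0$.*

*Proof.* A power of a Dirichlet kernel in the angle to $y$ gives $q\in\mathcal P_{\varepsilon\rho}$ with $q(y)=1$ and $|q|\le C(1+\mathsf d(y,\cdot))^{-d-2}$. By Bernstein's inequality on great circles, there is $z\in\mathcal Z$ with $|pq(z)|\ge\|pq\|_\infty/2$.

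Let $R'\ge R$ be the smallest scale with $z\in B(x,R')$. For $p\neq0$, inequality (4.3) applied to $pq$ gives $X\in\mathcal X$ with
$$\mathsf d(z,X)\le R'/8,\qquad|p(y)|\le\|pq\|_\infty\le4R'|p(X)q(X)|.$$
If $R'\ge8R$, then $\mathsf d(y,X)\ge R'/2-R'/8-R'/8$. In all cases, therefore, $R'\le8R(1+\mathsf d(y,X))$. The claim follows from the bound on $q$. ∎

Fix a small $\delta>0$. With overwhelming probability, all points of $\mathcal Z$ are $(\log R)$-good for all scales $R\ge n^{\delta/4}$. Integrating Lemma 4.3 then gives
$$\|p\|^2\le n^\delta\int p^2\,d\omega\qquad\text{for all }p\in\mathcal P_{(1-2\varepsilon)\rho}.\tag{4.5}$$

### 4.2 An inverse moment bound

For a compactly supported function $h:[0,\infty)\to[0,1]$, we also write $h$ for the operator that multiplies $\mathcal H_\ell$ by $h(\ell/\rho)$. We call it a *multiplier* and denote its kernel by $h(x,y)$.

For a multiplier $\chi$ supported in $[0,1-2\varepsilon]$, define $A=A_\chi\succeq0$ on $L^2(\mathbb S^d)$ by
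$$\langle u,Au\rangle=\int(\chi u)^2\,d\omega+\|u\|^2-\|\chi u\|^2.\tag{4.6}$$
If $\chi$ is the projection onto $\mathcal P_{r_+}$, then $A=G\oplus I$. The next lemma removes the loss $n^\delta$ in (4.5) when the inverse acts on a fixed function.

**Lemma 4.4 (Inverse moment bound).** *For every such $\chi$, every $\sigma\in[1/n,1]$ and every deterministic $Y$ with $\|Y\|=1$,*
$$\mathbb E\|(A+\sigma)^{-1}Y\|^2\le C(d,\varepsilon).$$

*Proof.* Put $u=(A+\sigma)^{-1}Y$ and $g=\chi u$. It suffices to prove
$$\mathbb E\|g\|^2\le C\,\mathbb E\int g^2\,d\omega.\tag{4.7}$$
Indeed, (4.6) and (4.7) give $\mathbb E\|u\|^2\le C\,\mathbb E\langle u,Au\rangle\le C\,\mathbb E\|u\|$, which implies the claim.

Fix $x$. Let $\mathcal F(x,R)$ be the event that $R$ is the largest scale for which $\mathcal B(x,R)$ occurs, and put $B=B(x,2R)$. Consider the positive semidefinite kernel
$$\Gamma(y,y')=n^{-1}\langle\chi(y,\cdot),(A+\sigma)^{-1}\chi(y',\cdot)\rangle.$$
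Its diagonal is
$$\Gamma(y,y)=\sup_{v\ne0}\frac{(\chi v)(y)^2}{n\langle v,(A+\sigma)v\rangle}.$$
On $\mathcal F(x,R)$ we have $|\Gamma|\le CR^d$ on $B\times B$. For $R<R_1$ this follows from Lemma 4.3 at scale $2R$. For $R=R_1$ it follows from $\Gamma(y,y)\le1/\sigma\le n$.

Let $\mathcal X'$ agree with $\mathcal X$ outside $B$ and be resampled independently inside $B$. Define $g'$ from $\mathcal X'$. The resolvent identity gives
$$g(x)=g'(x)+\sum_{y\in\mathcal X'\cap B}\Gamma(x,y)g'(y)-\sum_{y\in\mathcal X\cap B}\Gamma(x,y)g'(y).$$
Let $Z$ and $Z'$ be the numbers of points of $\mathcal X$ and $\mathcal X'$ in $B$. The event $Z'\le2n|B|$ is independent of $\mathcal X$ and has probability at least $1/2$. Restricting to it and using the Cauchy–Schwarz inequality, we obtain
$$\mathbb E[g(x)^2\mathbf 1_{\mathcal F(x,R)}]\le CR^{2d}\,\mathbb E\Big[\mathbf 1_{\mathcal B(x,R)}\Big(g'(x)^2+R^d\sum_{y\in\mathcal X'\cap B}g'(y)^2+Z\sum_{y\in\mathcal X\cap B}g'(y)^2\Big)\Big].$$

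The process $\mathcal X'$ has the law of $\mathcal X$ and is independent of $\mathcal X\cap B$. Hence the expectations of the first two terms factorize. For the third term we use the Mecke formula [LP17] and the fact that $\mathcal B(x,R)$ is decreasing. Its expectation is at most
$$\mathbb E[\mathbf 1_{\mathcal B(x,R)}(Z+1)]\;n\int_B\mathbb Eg(y)^2\,dy\le CR^d\beta(R)^{1/2}\,n\int_B\mathbb Eg(y)^2\,dy.$$
Integration over $x$ now yields
$$\int\mathbb E[g(x)^2\mathbf 1_{\mathcal F(x,R)}]\,dx\le CR^{4d}\beta(R)^{1/2}\Big(\mathbb E\|g\|^2+\mathbb E\int g^2d\omega\Big).$$

Choose $R_0$ so large that the factors $CR^{4d}\beta(R)^{1/2}$ sum to at most $1/2$ over all scales. If no $\mathcal B(x,R)$ occurs, Lemma 4.3 applies at scale $R_0$. This case contributes at most $CR_0^2\,\mathbb E\int g^2d\omega$. Since $\mathbb E\|g\|^2\le\sigma^{-2}$ is finite, we can absorb $\frac12\mathbb E\|g\|^2$ into the left-hand side and obtain (4.7). ∎

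## 5 Proof of the limit of the Schur complement

We consider a sequence of windows, possibly along a subsequence of $n$, such that
$$\operatorname{rank}P\le n^{1-b},\qquad N_{r_+}/n\to\alpha\in[0,1).$$
Since $\operatorname{rank}P\ge N_{r_+-r_-}$, both $r_-/\rho$ and $r_+/\rho$ converge to $s=\alpha^{1/d}$. Choose $\varepsilon$ in Section 4 such that $s<1-3\varepsilon$, and put $w=n^{-b/(10d)}$.

### 5.1 Concentration on thin windows

Call a multiplier *smooth* if it is infinitely differentiable, constant near zero, and supported in $[0,2]$. By [DX13, Theorem 2.6.7], for every $l\ge d+1$,
$$|h(x,y)|\le C_l\|h\|_{C^{3l}}\,n\,(1+\mathsf d(x,y))^{-l}.\tag{5.1}$$
Fix a smooth $\bar h$ equal to one on $[0,3/2]$, and define the perturbation $E$ by
$$\langle u,Ev\rangle=\int(\bar hu)(\bar hv)\,(d\omega-dx).$$
Then $A=I+\chi E\chi$. A *word* is a product $h_0Eh_1\cdots Eh_k$, $k\ge0$, where the $h_i$ are smooth, supported in $[0,3/2]$, and independent of $n$.

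**Lemma 5.1 (Concentration).** *Let $T$ be a word, or let $T=(A_\chi+w)^{-1}$ with $\chi$ smooth and $\|\chi\|_{C^l}\le C_lw^{-l}$ for all $l$. Then $P(T-\mathbb ET)P=o_*(1)$.*

*Proof.* Delete all points from those Voronoi cells of $\mathcal Z$ that contain more than $\log^2n$ points. With overwhelming probability nothing is deleted. Before and after deletion we have $\mathbb E\|T\|_{\rm op}^2\le n^C$, so $\mathbb ET$ changes by $o(1)$. We may therefore work with the modified process. For it, (5.1) and Schur's test give $\|E\|_{\rm op}\le C\log^2n$.

In the resolvent case, $w\preceq A+w\preceq\log^3n$. Expand $T$ in powers of the contraction $I-(A+w)/\log^3n$, and stop after $\lceil w^{-2}\rceil$ terms. In both cases, set the kernels of all multipliers, including $\bar h$, to zero where $\mathsf d(x,y)>w^{-4}$. By (5.1), this changes each kernel by at most $C_lnw^l$ for every large $l$. Both approximations thus have errors smaller than every power of $1/n$.

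The resulting operator $\widetilde T$ satisfies $\|\widetilde T\|_{\rm op}\le2/w$ and has range $R=Cw^{-6}$ in the following sense. If $D^*$ is the $R$-neighbourhood of a set $D$, then $\mathbf 1_D\widetilde T=\mathbf 1_D\widetilde T\mathbf 1_{D^*}$, and this operator depends only on $\mathcal X\cap D^*$.

Let $D$ run through the Voronoi cells of a maximal $R$-separated set. Divide these cells into a bounded number of classes, within each of which the sets $D^*$ are disjoint. The operators $Z_D=P\mathbf 1_D\widetilde TP$ sum to $P\widetilde TP$ and are independent within each class. By (2.1),
$$\|P\mathbf 1_{D^*}\|_{\rm op}^2\le|D^*|\operatorname{rank}P\le Cn^{-b}R^d\le Cw^{4d}.$$
It follows that $\|Z_D\|_{\rm op}\le Cw^{4d-1}$, and that $Z_DZ_D^*$ and $Z_D^*Z_D$ are both bounded by $Cw^{4d-2}P\mathbf 1_{D^*}P$. The sum of these bounds over a class has norm at most $Cw^6$.

For $\eta\le1$, the matrix Bernstein inequality [Tr12, Theorem 1.6] therefore bounds the probability that a class deviates from its mean by more than $\eta$ by $2n\exp(-c\eta^2w^{-6})$. ∎

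For a word $T=h_0Eh_1\cdots Eh_k$ with $k\geq1$, define
$$\tau(T)=\sum_{\mathfrak p\in\mathfrak P_k}\int\prod_{i=0}^kh_i(|\xi_i|)\prod_{i\text{ free}}\frac{d\xi_i}{v_d},\tag{5.2}$$
where $|\xi_0|=s$ and the remaining vectors are determined by (2.2). For $k=0$, put $\tau(h_0)=h_0(s)$. We extend $\tau$ to formal linear combinations of words.

**Lemma 5.2 (Limits of words).** *For every word $T$, we have $PTP=\tau(T)P+o_*(1)$.*

*Proof.* The case $k=0$ is clear. By rotation invariance, $\mathbb ET$ acts as a scalar on each $\mathcal H_\ell$. By Lemma 5.1, it suffices to show that this scalar converges to $\tau(T)$ whenever $\ell/\rho\to s$.

Put $z_\ell(x,y)=m_\ell^{-1}\sum_{j\in I_\ell}\phi_j(x)\phi_j(y)$, so that $|z_\ell|\le1$. By the moment formula for a compensated Poisson process [LP17], the scalar equals
$$h_0(\ell/\rho)h_k(\ell/\rho)\sum_{\mathfrak p\in\mathfrak P_k}n^{|\mathfrak p|-k}\int z_\ell(x_k,x_1)\prod_{i=1}^{k-1}h_i(x_i,x_{i+1})\prod_{J\in\mathfrak p}dx_J,$$
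where $x_i=x_J$ for $i\in J$. Fix $x_k$ by invariance, and write $x_J=\exp_{x_k}(u_J/\rho)$ for the other blocks.

For two points with coordinates $u,u'$, the Mehler–Heine formula shows that $z_\ell$ converges to the average of $e^{i\xi\cdot(u-u')}$ over $|\xi|=s$. Summing the same asymptotics over all degrees gives
$$n^{-1}h_i(x,x')\to\int h_i(|\xi|)e^{i\xi\cdot(u-u')}\,\frac{d\xi}{v_d}.$$
By (4.1), $n\,dx_J$ converges to $v_d(2\pi)^{-d}du_J$. The powers of $n$ cancel, and (5.1) justifies dominated convergence.

With $\xi_k=\xi_0$, the total phase is $\sum_{i=1}^ku_i\cdot(\xi_i-\xi_{i-1})$. Fourier inversion in each $u_J$ imposes (2.2) and eliminates the variable $\xi_{\max J}$ with unit Jacobian. The result does not depend on the direction of $\xi_0$ and equals (5.2). ∎

Formula (5.2) also makes sense for bounded measurable $h_i$ with compact support. For such formal words,
$$\tau(T\,\mathbf 1_{\{s\}}\,T')=\tau(T)\tau(T').\tag{5.3}$$
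To see this, use the free increments $\xi_l-\xi_{l-1}$ as integration variables. The vector $\xi_i-\xi_0$ is the sum of the increments with $l\le i$ that belong to blocks not contained in $\{1,\dots,i\}$. Hence $|\xi_i|=s$ only on a null set, unless $\{1,\dots,i\}$ is a union of blocks. In that case $\xi_i=\xi_0$ and the integral factorizes.

### 5.2 Convergence of the spectral measures

**Lemma 5.3 (Spectral measures).** *The measure $\nu_\alpha$ exists and is unique. Suppose that $\chi=\chi_n$ equals one on $[0,r_+/\rho]$ and vanishes above $s+o(1)$. Then, for every $\varphi\in C_0(\mathbb R)$,*
$$P\varphi(A_\chi)P=\Big(\int\varphi\,d\nu_\alpha\Big)P+o_*(1).$$

*Proof.* Fix a smooth multiplier $\iota$ equal to one on $[0,1]$ and supported in $[0,3/2]$. For small $\delta>0$, choose smooth multipliers $h_\delta$ and $b_\delta$ as follows.

- $h_\delta$ equals one on $[0,s-2\delta]$ and vanishes on $[s-\delta,\infty)$. If $s=0$, then $h_\delta=0$.
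- $b_\delta$ equals one within distance $2\delta$ of $s$ and vanishes beyond distance $3\delta$.

Define linear combinations of words by $T_0=\iota$ and
$$U_j=\iota ET_j,\qquad V_j=U_j-\tau(U_j)\iota,\qquad T_{j+1}=h_\delta U_j+\tau(U_j)\iota.$$
For large $n$ we have $\chi T_jP=T_jP$ and $(\chi-h_\delta)P=P$. Consequently,
$$(A-I)T_jP-T_{j+1}P=(\chi-h_\delta)V_jP.$$
Since $(\chi-h_\delta)^2\le b_\delta$, Lemma 5.2 bounds the squared norm of this operator by $\tau(V_j^*b_\delta V_j)+o_*(1)$.

As $\delta\to0$, we have $h_\delta\to\mathbf 1_{[0,s)}$ and $b_\delta\to\mathbf 1_{\{s\}}$ pointwise. Dominated convergence in (5.2), identity (5.3) and $\tau(V_j)=0$ give $\tau(V_j^*b_\delta V_j)\to0$.

Let $T_j^0$ be $T_j$ with $h_\delta$ replaced by $\mathbf 1_{[0,s)}$. By (5.3), $\tau(TT^0_{j+1})=\tau(T\mathbf 1_{[0,s]}ET_j^0)$ for every formal word $T$. Induction and the rescaling $\xi\mapsto s\xi$ therefore give
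$$\lim_{\delta\to0}\tau(T_j)=\tau\big((\mathbf 1_{[0,s]}E)^j\iota\big)=M_j(\alpha).$$
Also $\tau(T_j^*T_j)$ stays bounded as $\delta\to0$.

Fix $k$ and $\eta>0$, and then take $\delta$ small. With overwhelming probability, for all unit vectors $Y$ in the range of $P$ and all $j\le2k+2$, the vectors $y_j=T_jY$ satisfy
$$y_0=Y,\quad\|y_j\|\le C_k,\quad\|(A-I)y_j-y_{j+1}\|\le\eta,\quad|\langle Y,y_j\rangle-M_j|\le\eta.\tag{5.4}$$
Since $A$ is symmetric, $|\langle y_{i+1},y_j\rangle-\langle y_i,y_{j+1}\rangle|\le C_k\eta$. Hence
$$\langle y_i,y_j\rangle=M_{i+j}+O_k(\eta),\qquad i,j\le k+1.\tag{5.5}$$

In particular, the Hankel matrices $(M_{i+j})$ are positive semidefinite, so $\nu_\alpha$ exists by Hamburger's theorem. It is unique by Carleman's criterion, because $M_k\le k^k$. By a theorem of M. Riesz, uniqueness implies that the polynomials are dense in $L^2((1+x^2)\nu_\alpha)$. These three results can be found in [Sc17].

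Let $z\in\mathbb C\setminus\mathbb R$ and $\eta'>0$. By density, there is a polynomial $q(x)=\sum_{j\le k}q_j(x-1)^j$ with
$$\|(x-z)q-1\|_{L^2(\nu_\alpha)}\le\eta'.$$
Put $y=\sum_jq_jy_j$. For small $\eta$, (5.4) and (5.5) give
$$\|(A-z)y-Y\|\le2\eta',\qquad\Big|\langle Y,y\rangle-\int q\,d\nu_\alpha\Big|\le\eta'.$$
Thus $\langle Y,(A-z)^{-1}Y\rangle$ is within $C_z\eta'$ of $\int(x-z)^{-1}d\nu_\alpha$, simultaneously for all $Y$. The functions $(x-z)^{-1}$ span a dense subspace of $C_0(\mathbb R)$, and the claim follows. ∎

### 5.3 Passage to the inverse

**Proof of Proposition 2.2(i).** Windows consisting of a single degree realize every $\alpha\in[0,1)$. Lemma 5.3 gives existence and uniqueness, and $A\succeq0$ shows that $\nu_\alpha$ is carried by $[0,\infty)$. For fixed $\sigma\in(0,1]$ and deterministic unit vectors $Y$ in the range of $P$, Lemmas 5.3 and 4.4 give
$$\int(x+\sigma)^{-2}d\nu_\alpha=\lim_n\mathbb E\|(A+\sigma)^{-1}Y\|^2\le C(d,\varepsilon).$$
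Letting $\sigma\to0$ excludes an atom at zero and proves the bound on $\int x^{-2}d\nu_\alpha$.

The moments are continuous in $\alpha$, so $\nu_\alpha$ is weakly continuous. The bound just proved makes $1/x$ uniformly integrable. Hence $f_d$ is continuous and positive. Since $\nu_\alpha$ has mean one, Jensen's inequality gives $f_d\le1$. ∎

**Proof of Proposition 2.5 (Limit of the Schur complement).** We first treat the Poisson process and a sequence of windows as above. By (4.5), $G\succeq n^{-1/2}I$ with overwhelming probability.

Apply Lemma 5.3 with $\chi$ the projection onto $\mathcal P_{r_+}$. For every fixed $\sigma>0$,
$$PG^{-1}P\succeq P(G+\sigma)^{-1}P=\Big(\int\frac{d\nu_\alpha}{x+\sigma}\Big)P+o_*(1).\tag{5.6}$$

For the reverse bound, choose $\chi$ as in Lemma 5.1, equal to one on $[0,r_+/\rho+w]$ and zero above $r_+/\rho+2w$. By (4.5) and (4.6), $A\succeq w^{1/2}I$ with overwhelming probability. The operator $G$ is the compression of $A$ to $\mathcal P_{r_+}$. Therefore
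$$PG^{-1}P\preceq PA^{-1}P\preceq(1+w^{1/2})\,P(A+w)^{-1}P.\tag{5.7}$$
By Lemma 5.1, $P(A+w)^{-1}P$ differs from its expectation by $o_*(1)$. For $x\ge0$ and $w\le\sigma$ we have
$$(x+w)^{-1}\le(x+\sigma)^{-1}+\sigma(x+w)^{-2}.$$
Lemmas 5.3 and 4.4 thus give
$$\mathbb E\,P(A+w)^{-1}P\preceq\Big(\frac1{f_d(\alpha)}+C\sigma+o(1)\Big)P.\tag{5.8}$$
Since $\sigma$ is arbitrary, (5.6)–(5.8) show that $S^{-1}=f_d(\alpha)^{-1}I+o_*(1)$.

If the conclusion were not uniform over windows, it would fail along a subsequence on which $N_{r_+}/n$ converges. This is excluded by the result just proved and the continuity of $f_d$.

Finally, use initial segments of $X_1,X_2,\dots$ of Poisson length to construct processes $\mathcal X^\pm$ with intensities $(n\pm\lceil n^{2/3}\rceil)\,dx$. With overwhelming probability,
$$\mathcal X^-\subset\{X_1,\dots,X_n\}\subset\mathcal X^+.$$
Both $nG$ and $nS$ increase when points are added, the latter by (2.3). This transfers the result to the original sample. ∎

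## 6 Additional proofs

**Proof of Proposition 2.2(ii) and (iii).** Fix $r$, and put $N=N_{r-1}$ and $\phi=(\phi_j)_{j\in I_r}$. Define
$$F_l=\frac1{m_r}\,\mathbb E\min_{q\in(\mathcal P_{r-1})^{m_r}}\sum_{i=1}^l|\phi(X_i)-q(X_i)|^2.$$
For the window $\{r\}$ we have $F_n/n=\mathbb E\operatorname{tr}S/m_r$, and $\operatorname{tr}S\le m_r$ by (2.1). Proposition 2.5 therefore gives $F_n/n\to f_d(\alpha)$ when $n\to\infty$ and $N/n\to\alpha\in(0,1)$.

Summing the objective over all subsamples of size $l$ of $l+1$ points gives $lF_{l+1}\ge(l+1)F_l$. Hence $f_d$ is non-increasing.

For $l\ge N$ the regression design has full column rank almost surely. Let $\zeta$ be the prediction error at $X_{l+1}$ of the fit to the first $l$ points. Let $H$ be the leverage of $X_{l+1}$ in the fit to all $l+1$ points. By the standard updating formulas, the new residual at $X_{l+1}$ is $(1-H)\zeta$, and the residual sum of squares increases by $(1-H)|\zeta|^2$. Also $\mathbb EH=N/(l+1)$.

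The residual sum of squares is the inner product of the responses with the residuals. Exchangeability thus gives
$$m_rF_{l+1}=(l+1)\,\mathbb E\big[(1-H)\langle\phi(X_{l+1}),\zeta\rangle\big].$$
By the Cauchy–Schwarz inequality and $|\phi|^2=m_r$,
$$F_{l+1}^2\le(l+1)(l+1-N)(F_{l+1}-F_l).$$
Whenever $F_n>0$, it follows that
$$\frac1{F_n}\ge\sum_{l\ge n}\frac{F_{l+1}-F_l}{F_lF_{l+1}}\ge\sum_{l>n}\frac1{l(l-N)}.$$
Multiplying by $n$ and passing to the limit gives $1/f_d(\alpha)\ge\alpha^{-1}\log\frac1{1-\alpha}$. This proves (ii).

For (iii), the definition gives
$$M_1=0,\quad M_2=\alpha,\quad M_3=\alpha^2,\quad M_4=(2+c_d)\alpha^2+\alpha^3,\quad M_k=O(\alpha^{\lceil k/2\rceil}).$$
The constant $c_d$ comes from the partition $\{\{1,3\},\{2,4\}\}$. Now integrate the identity
$$\frac1x=\sum_{k=0}^5(1-x)^k+\frac{(1-x)^6}x.$$
By (i) and the Cauchy–Schwarz inequality, the last term contributes at most $CM_{12}^{1/2}=O(\alpha^3)$. Thus $1/f_d(\alpha)=1+\alpha+(1+c_d)\alpha^2+O(\alpha^3)$, which gives (iii). ∎

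**Proof of Proposition 2.4 (Deterministic reduction).** The identity $U^\top U=I$ follows from the definition of $S$. Let $\Lambda_<$ be the diagonal matrix with entries $\lambda_j/\mu_r$, $j\le N_{r_--1}$, and put $K'=\Phi(\Lambda_<\oplus\Lambda)\Phi^\top$.

By (2.1) and (2.4), $K/\mu_r-K'$ is positive semidefinite with trace at most $n^{-2}$. By the resolvent identity, $\psi(K/\mu_r)$ is therefore within $n^{-2}$ of
$$\psi(K')=\Phi\big(G+(\Lambda_<^{-1}\oplus\Lambda^{-1})\big)^{-1}\Phi^\top.$$
We have $\Lambda_<^{-1}\oplus0\preceq n^{-2}I\preceq n^{-1}G$. Replacing $\Lambda_<^{-1}$ by zero thus changes this matrix by at most $1/n$ in norm. Block elimination gives
$$\Phi\big(G+(0\oplus\Lambda^{-1})\big)^{-1}\Phi^\top=(I-Q)+US^{1/2}(S+\Lambda^{-1})^{-1}S^{1/2}U^\top.$$
Since $\|S/f-I\|_{\rm op}\le\eta/f\le1/2$, the matrix between $U$ and $U^\top$ is within $C\eta/f$ of $f(fI+\Lambda^{-1})^{-1}=\psi(f\Lambda)$. ∎

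**Proof of Theorem 2.3 (Limits for eigenvalues and eigenspaces).** Fix a small $\varepsilon>0$, and let $N_r\le(1-\varepsilon)n$. Put
$$\Delta=\lceil\rho\,n^{-a/(2d)}\rceil,\qquad r_-=\max(r-\Delta,0),\qquad r_+=r+\Delta.$$
For large $n$ this window has rank at most $n^{1-a/(3d)}$, and $N_{r_+}\le(1-\varepsilon/2)n$.

By Assumption 1, the tails $t_j=\sum_{l\ge j}\lambda_l$ satisfy $t_{j+1}\le(1-n^{a-1})t_j$. Hence
$$t_{j+l}\le n\lambda_j\exp(-ln^{a-1})\qquad\text{for }j+l\le n.$$
Any $\Delta$ consecutive degrees carry at least $N_{\Delta-1}\ge cn^{1-a/2}$ indices, so (2.4) holds. Here Assumption 1 was used only for $j\le n$.

Put $f=f_d(N_r/n)$, which is bounded away from zero. Propositions 2.4 and 2.5 and the continuity of $f_d$ give, uniformly in $r$,
$$\psi(K/\mu_r)=(I-Q)+U\psi(f\Lambda)U^\top+o_*(1).\tag{6.1}$$
The two main terms have orthogonal ranges. In decreasing order, the eigenvalues of their sum are one (with multiplicity $N_{r_--1}$), the numbers $\psi(f\lambda_j/\mu_r)$ for $N_{r_--1}<j\le N_{r_+}$, and zero. Weyl's inequality gives
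$$\max_{j\in I_r}|\psi(\widehat\lambda_j/\mu_r)-\psi(f)|=o_*(1).$$
A union bound over $r$ proves (i) for $j\le(1-2\varepsilon)n$.

For the remaining indices, enlarge the sample to size $n'=\lceil n/(1-2\varepsilon)\rceil\le2n$ and keep the kernel. Denote the new eigenvalues by $\widehat\lambda_j'$. Cauchy interlacing gives $n\widehat\lambda_j\le n'\widehat\lambda_j'$. The case already proved yields
$$0\le\widehat\lambda_j/\lambda_j\le2f_d(1-5\varepsilon)+o_*(1)\qquad\text{for }(1-2\varepsilon)n<j\le n.$$
In this range we also have $f_d(j/n)\le f_d(1-5\varepsilon)$. Since $f_d(1-5\varepsilon)\to0$ as $\varepsilon\to0$, part (i) follows.

For (ii), let $U_r$ consist of the columns of $U$ indexed by $I_r$. If $g_r\ge\varepsilon\mu_r$, the eigenvalue $\psi(f)$ of the main term in (6.1) is separated from the others by a constant. The Davis–Kahan theorem gives
$$\widehat V_r\widehat V_r^\top=U_rU_r^\top+o_*(1).$$
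Since $U^\top\Phi_W=S^{1/2}$, we have $U_r^\top\Phi_r=\sqrt f\,I+o_*(1)$. The rows of $\Phi_r$ have squared norm $m_r/n\le Cn^{-1/d}$, so the matrix Bernstein inequality gives $\Phi_r^\top\Phi_r=I+o_*(1)$. Therefore
$$\Phi_r^\top\widehat V_r\widehat V_r^\top\Phi_r=fI+o_*(1),$$
which proves the statement on principal angles.

Finally, $\|\widehat V_r\|_{\rm HS}^2=\|\Phi_r\|_{\rm HS}^2=m_r$. The infimum in (ii) thus equals two minus twice the average singular value of $\widehat V_r^\top\Phi_r$. All these singular values are $\sqrt f+o_*(1)$. ∎
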